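\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\crit}{crit}
\DeclareMathOperator{\Nar}{Nar}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\R}{\mathbb{R}}

\title{Sharp dimension-independent Block Sizes for Tensor Trains\\ beyond Variable Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneous polynomials can be stored as block-sparse tensor trains.
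G\"otte, Schneider and Trunschke bounded the block sizes independently of the dimension when only nearby variables interact, that is, when the Hessian is banded.
We show that it suffices for the off-diagonal blocks of the Hessian to have bounded rank at every point, and that for fixed degree this condition is also necessary.
For the Taylor components of smooth functions with such a Hessian we determine the largest possible block size exactly, in every degree.
The formula contains the known bounds as special cases and covers functions in which all variables interact.
\end{abstract}

\section{Introduction}

Many tasks in control and uncertainty quantification require a polynomial surrogate for a function of a large number $d$ of variables.
Such surrogates come from regression or from Taylor expansion~\cite{BKP19,ACCG26}, and the tensor train (TT) format~\cite{Ose11} is a common way to store them.
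For a homogeneous polynomial the components of the train can be chosen block-sparse~\cite{BGP22}, and G\"otte, Schneider and Trunschke~\cite{GST21} built a regression method on this fact.
Its cost depends on the block sizes, which in degree $g$ can grow like $d^{\lfloor g/2\rfloor}$.
The main theorem of~\cite{GST21} removes the dependence on $d$ under the assumption of \emph{variable locality}: two variables may share a monomial only if their indices differ by at most $K$.

Locality is easily lost.
It is destroyed, in general, by applying a scalar function or by passing from an energy to its Legendre transform.
For quadratic forms a more robust condition is known.
Their TT ranks are governed by the ranks of the off-diagonal blocks of the coefficient matrix.
This was exploited for diffusion operators in~\cite{KRS13} and for linear quadratic control in~\cite{DKK21}, and the same ranks control the approximation of Gaussian densities in~\cite{RDGS22}.
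Other approximation results, such as the recent~\cite{GMSU26}, start from a nearest neighbor structure of an underlying linear equation.
In higher degree the natural substitute for the coefficient matrix is the Hessian.
The rank of its off-diagonal blocks has been used since Abelson~\cite{Abe80} as a \emph{lower} bound for the cost of separating two groups of variables, see~\cite{BDH26} for current results.
We are not aware of an earlier upper bound for TT ranks or block sizes in terms of this rank in degree $g\ge3$.
The difficulty is that the row and column spaces of the blocks move with the point, so that no fixed change of variables makes the Hessian sparse.

In this work we prove such a bound and find its optimal form.
Split the variables into a left and a right group.
Suppose that, after deleting $s$ rows and $t$ columns, the corresponding off-diagonal block of the Hessian of a smooth function has rank at most $\kappa$ everywhere.
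We show that in its Taylor expansion the block of degree $a\ge1$ on the left and $b\ge1$ on the right has size at most
\begin{equation}\label{eq:N}
\begin{aligned}
    N_{s,t,\kappa}(a,b) :={}& \binom{s+a-1}{a}+\binom{t+b-1}{b}\\
    &+\sum_{i=1}^{a}\sum_{j=1}^{b}\Nar(i,j)\binom{\kappa}{i+j-1}\binom{s+a+j-1}{a-i}\binom{t+b+i-1}{b-j},
\end{aligned}
\end{equation}
where $\Nar(i,j)=\frac{1}{i+j-1}\binom{i+j-1}{i}\binom{i+j-1}{j}$ are the Narayana numbers.
The value~\eqref{eq:N} is attained for every choice of the five parameters.
The theorem of~\cite{GST21} is the case $\kappa=0$, minimized over $s+t=K$.
The case $s=t=0$ shows that homogeneous polynomials of fixed degree have bounded block sizes if and only if the off-diagonal blocks of their Hessians have bounded rank.

The proof writes the function as a critical value over $2\kappa$ auxiliary variables, expands this value as a sum over trees and computes the rank of the expansion.
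The first step is a nonlinear analogue of the skeleton decomposition of a matrix~\cite{GTZ97}, modelled on the composition of generating functions in Hamiltonian mechanics.
Schur complements at a point of maximal rank were used for a related purpose by Cohen and Moshkovitz~\cite{CM23}.
The tree expansion of a critical value is classical, see~\cite{JKM17}.
The matrix of set partitions that appears in the last step was studied by Kenyon and Wilson~\cite{KW11}, whose reduction to noncrossing partitions explains the Narayana numbers.
For the link between these numbers, spanning forests and minors of symmetric matrices see~\cite{Sha13,CY26}.

We fix the notation in Section~\ref{sec:notation}.
Section~\ref{sec:theory} recalls the known bounds and proves the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:method} turns it into a rule for choosing ansatz spaces, and Section~\ref{sec:examples} evaluates this rule for two classes of nonlocal functions.

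\section{Notation}\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$, use standard multi-index notation and set $\binom nm=0$ if $m<0$ or $m>n\ge0$.
Subscripts that are variables denote partial derivatives.

\subsection{Tensor Trains and Polynomials}

A \emph{cut} $k\in[d-1]$ splits $z\in\R^d$ into $x=(z_1,\ldots,z_k)$ and $y=(z_{k+1},\ldots,z_d)$.
\begin{definition}
    For a polynomial $u$ let $\rank_k(u)$ be the least number of terms in a decomposition $u=\sum_l v_l(x)w_l(y)$.
\end{definition}
This is the rank of the coefficient matrix of $u$, whose rows and columns are indexed by the monomials in $x$ and in $y$.
It is therefore the $k$-th TT rank of the coefficient tensor~\cite{Ose11}.
A decomposition is minimal exactly when both families $(v_l)$ and $(w_l)$ are linearly independent.

Let $W_g^d$ be the space of homogeneous polynomials of degree $g$ in $d$ variables.
For a function $f$ that is smooth near the origin, $f_g\in W_g^d$ is the part of degree $g$ of its Taylor series and $f_{\le g}=f_0+\cdots+f_g$.
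Given a cut, $f_{a,b}$ is the part of degree $a$ in $x$ and $b$ in $y$.
Every statement about $f_g$ applies to $u\in W_g^d$ by taking $f=u$.

\subsection{Locality and Coupling}

Let $H_kf=f_{xy}$ be the upper right $k\times(d-k)$ block of the Hessian of $f$.
\begin{definition}
    The function $f$ has \emph{coupling type} $(s,t,\kappa)$ at the cut $k$ if one can delete at most $s$ rows and at most $t$ columns of $H_kf$ so that the remaining matrix has rank at most $\kappa$ at every point near the origin.
    The deleted rows and columns do not depend on the point, and an empty matrix has rank $0$.
    We call $f$ \emph{$\kappa$-quasiseparable} if it has type $(0,0,\kappa)$ at every cut.
\end{definition}
\begin{example}\label{ex:local}
    Every function has the types $(k,0,0)$ and $(0,d-k,0)$ at the cut $k$.
    A polynomial $u$ has variable locality $K$ if and only if $u_{z_iz_j}=0$ for $|i-j|>K$.
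    After deleting the last $s$ rows and the first $t$ columns of $H_ku$ (or all of them if there are fewer), only entries with $j-i\ge s+t+1$ remain.
    Hence $u$ has type $(s,t,0)$ at every cut whenever $s+t=K$.
    In particular it is $K$-quasiseparable.
\end{example}
\begin{example}
    For $u=\|z\|_2^4$ we have $H_ku=8xy^\intercal$.
    So $u$ is $1$-quasiseparable, although any two variables interact and the values of $H_ku$ span all of $\R^{k\times(d-k)}$.
\end{example}

\subsection{Critical Values}

Power series are formal and have real coefficients.
Let $\Phi(w,z)$ be a power series such that $\Phi_w(0,0)=0$ and $\Phi_{ww}(0,0)$ is invertible.
By the implicit function theorem there is a unique vector $w(z)$ of series without constant term that solves $\Phi_w(w(z),z)=0$.
We set $\crit_w\Phi=\Phi(w(z),z)$.
This series is analytic if $\Phi$ is, and the chain rule gives
\begin{equation}\label{eq:envelope}
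    \partial_z\crit_w\Phi=\Phi_z(w(z),z).
\end{equation}
By uniqueness, the operation commutes with substituting series without constant term for $z$.
For the same reason, if $w=(w_1,w_2)$ and $\Phi_{w_1w_1}(0,0)$ is invertible as well, then $\crit_w\Phi=\crit_{w_2}\crit_{w_1}\Phi$.

\section{Theoretical Foundation}\label{sec:theory}

\subsection{Block Sparse Tensor Trains}

At each cut a TT representation of $u$ yields a decomposition $u=\sum_lv_l(x)w_l(y)$ into interface polynomials.
By~\cite[Theorem~3.2]{BGP22}, every $u\in W_g^d\setminus\{0\}$ has a representation of minimal ranks in which, at all cuts, $v_l$ and $w_l$ are homogeneous with degrees adding up to $g$.
Its components are block-sparse with respect to these degrees.
The \emph{block size} $\rho_{k,a}(u)$ is the number of $v_l$ of degree $a$ at the cut $k$, and we put $\rho_{k,a}(0)=0$.
We have
\begin{equation}\label{eq:rho}
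    \rho_{k,a}(u)=\rank_k(u_{a,g-a}).
\end{equation}
Indeed, the terms with $\deg v_l=a$ add up to $u_{a,g-a}$, which gives ``$\ge$''.
The coefficient matrix of $u$ is block diagonal, so both sides sum over $a$ to $\rank_k(u)$.

Since $\rho_{k,0},\rho_{k,g}\le1$, only the case $a\ge1$ and $b=g-a\ge1$ is of interest.
The following two bounds are known.
The first is due to~\cite{BGP22}, and the second is the main theorem of~\cite{GST21}.
\begin{theorem}[{\cite[Theorems~3.3 and~3.4]{GST21}}]\label{thm:known}
    Let $u\in W_g^d$ and $a+b=g$ with $a,b\ge1$. Then
    \begin{equation}\label{eq:general}
        \rho_{k,a}(u)\le\min\left\{\binom{k+a-1}{a},\binom{d-k+b-1}{b}\right\}.
    \end{equation}
    If $u$ has variable locality $K$, then also
    \begin{equation}\label{eq:local}
        \rho_{k,a}(u)\le\sum_{\ell=1}^{K}\min\left\{\binom{K-\ell+a-1}{K-\ell},\binom{\ell+b-2}{\ell-1}\right\}.
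    \end{equation}
\end{theorem}
The proof of~\eqref{eq:local} uses the zero pattern of the coefficient matrix.
A rank condition on the Hessian forces no zeros, so a different argument is needed.

\subsection{A Normal Form}

We first show that all functions whose mixed Hessian has constant rank $\kappa\ge1$ arise from one universal series.
Let $A_\alpha$ and $B_\beta$ be indeterminates indexed by $\alpha,\beta\in\mathbb{N}_0^\kappa\setminus\{0\}$.
With two vectors $\sigma,\tau$ of $\kappa$ variables each, put
\begin{equation}\label{eq:U}
    A(\tau)=\sum_{\alpha\neq0}A_\alpha\frac{\tau^\alpha}{\alpha!},\qquad
    B(\sigma)=\sum_{\beta\neq0}B_\beta\frac{\sigma^\beta}{\beta!},\qquad
    U(A,B)=\crit_{\sigma,\tau}\bigl[A(\tau)+B(\sigma)-\sigma\cdot\tau\bigr].
\end{equation}
The critical point is determined degree by degree from
\begin{equation}\label{eq:fixed}
    \sigma=\nabla A(\tau),\qquad \tau=\nabla B(\sigma),
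\end{equation}
and each degree involves only finitely many indeterminates.

\begin{lemma}\label{lem:normal}
    Let $h(x,y,\theta)$ be a power series with $h(0,y,\theta)=h(x,0,\theta)=0$, where $\theta$ is a vector of parameters.
    Assume that $h_{xy}$ has rank $\kappa\ge1$ at the origin and that its minors of order $\kappa+1$ vanish identically.
    Then $h=U(A,B)$ for power series $A_\alpha(x,\theta)$ and $B_\beta(y,\theta)$ with $A_\alpha(0,\theta)=B_\beta(0,\theta)=0$.
\end{lemma}
\begin{proof}
    Split $x=(x',x'')$ and $y=(y',y'')$, after reordering, so that the $\kappa\times\kappa$ matrix $C=h_{x'y'}(0)$ is invertible.
    We suppress $\theta$.
    A vector $v$ or $w$ of $\kappa$ variables in an argument of $h$ stands for $(v,0)$ or $(w,0)$.
    We claim that $h$ equals
    \begin{equation}\label{eq:skeleton}
        \tilde h(x,y):=\crit_{v,w}\bigl[h(x,w)-h(v,w)+h(v,y)\bigr].
    \end{equation}
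    For $(x,y,\theta)=0$ the bracket is $-v^\intercal Cw$ plus higher order terms, so $\tilde h$ is well defined.
    The critical equations are
    \[
        h_{y'}(x,w)=h_{y'}(v,w),\qquad h_{x'}(v,w)=h_{x'}(v,y).
    \]
    If $x''=0$, then $v=x'$ solves the first equation, and the second can be solved for $w$ because $C$ is invertible.
    Thus $\tilde h=h$ for $x''=0$, and by symmetry also for $y''=0$.
    In particular $\tilde h_{x'y'}(0)=C$.

    By~\eqref{eq:envelope} we have $\tilde h_x=h_x(x,w(x,y))$.
    Hence $\tilde h_{xy}=h_{xy'}(x,w)\,w_y$ is a product with inner dimension $\kappa$, and its minors of order $\kappa+1$ vanish.
    So the Schur complement of the $(x',y')$ block is zero for both series.
    That is, $h$ and $\tilde h$ both solve
    \begin{equation}\label{eq:schur}
        h_{x''y''}=h_{x''y'}\,(h_{x'y'})^{-1}\,h_{x'y''}.
    \end{equation}
    Let $J$ be the ideal generated by $x''$ and $y''$.
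    Suppose that $\delta=h-\tilde h\ne0$ and let $m$ be maximal with $\delta\in J^m$.
    Every monomial of $\delta$ contains a variable from $x''$ and a variable from $y''$.
    Therefore $m\ge2$ and some entry of $\delta_{x''y''}$ is not in $J^{m-1}$.
    But each factor on the right of~\eqref{eq:schur} involves at most one derivative in $(x'',y'')$, so these factors agree for $h$ and $\tilde h$ modulo $J^{m-1}$.
    This contradiction proves $h=\tilde h$.

    Now define
    \[
        A(\tau)=\crit_{v,w}\bigl[h(x,w)-h(v,w)+v\cdot\tau\bigr],\qquad B(\sigma)=h(\sigma,y).
    \]
    The series $B$ vanishes for $\sigma=0$ and for $y=0$.
    The critical equations for $A$ are $h_{y'}(x,w)=h_{y'}(v,w)$ and $h_{x'}(v,w)=\tau$.
    Their solution has $v=0$ if $x=0$, and it has $w=0$ if $\tau=0$.
    In both cases the critical value is zero.
    So $A$ and $B$ have the form~\eqref{eq:U}, with coefficients as in the statement.
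    Finally consider
    \[
        \crit_{v,w,\sigma,\tau}\bigl[h(x,w)-h(v,w)+(v-\sigma)\cdot\tau+h(\sigma,y)\bigr].
    \]
    For $(x,y,\theta)=0$ the quadratic part of the bracket is the nondegenerate form $-v^\intercal Cw+(v-\sigma)\cdot\tau$.
    Eliminating $(v,w)$ first gives $U(A,B)$.
    Eliminating $(\sigma,\tau)$ first forces $\sigma=v$ and gives $\tilde h$.
\end{proof}

\subsection{The Rank of the Universal Series}

Let $U_{p,q}$ be the part of $U$ of degree $p$ in the $A_\alpha$ and of degree $q$ in the $B_\beta$.
It can be described by set partitions.
For $p,q\ge1$ put $n=p+q-1$, and let $\Pi_p$ be the set of partitions of $[n]$ into $p$ blocks.
A pair $(\pi,\pi')\in\Pi_p\times\Pi_q$ defines a bipartite multigraph.
Its vertices are the blocks of $\pi$ and of $\pi'$, and each element of $[n]$ is an edge between the two blocks that contain it.
Set $M(\pi,\pi')=1$ if this graph is a tree and $M(\pi,\pi')=0$ otherwise.
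For a coloring $c\in[\kappa]^n$ and $I\subseteq[n]$ let $c(I)\in\mathbb{N}_0^\kappa$ count how often each color occurs in $I$.
We write $A_{\pi,c}=\prod_{I\in\pi}A_{c(I)}$ and define $B_{\pi',c}$ in the same way.

The next lemma is the classical tree expansion in the form that we need.
\begin{lemma}\label{lem:trees}
    We have $U=\sum_{p,q\ge1}U_{p,q}$ and
    \begin{equation}\label{eq:trees}
        U_{p,q}=\frac1{n!}\sum_{c\in[\kappa]^n}\ \sum_{\pi\in\Pi_p}\ \sum_{\pi'\in\Pi_q}M(\pi,\pi')\,A_{\pi,c}\,B_{\pi',c}.
    \end{equation}
\end{lemma}
\begin{proof}
    Consider trees in which every edge joins an $A$-vertex to a $B$-vertex, and whose $n$ edges carry the labels $1,\ldots,n$ and colors from $[\kappa]$.
    A vertex that meets $\alpha_i$ edges of color $i$ contributes the factor $A_\alpha$ or $B_\alpha$.
    The weight of a tree is the product of these factors divided by $n!$.
    The right-hand side of~\eqref{eq:trees} is the total weight of the trees with $p$ $A$-vertices and $q$ $B$-vertices.

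    Equation~\eqref{eq:fixed} reads $\sigma_i=\sum_{\alpha\ge0}A_{\alpha+e_i}\tau^\alpha/\alpha!$ and $\tau_i=\sum_{\beta\ge0}B_{\beta+e_i}\sigma^\beta/\beta!$.
    In terms of exponential generating functions, this is the decomposition of a rooted tree into its root and the set of its branches.
    Hence $\sigma_i$ is the total weight of the trees rooted at an $A$-vertex that carries an additional unlabelled half edge of color $i$.
    The same holds for $\tau_i$ with a $B$-vertex.
    Consequently $A(\tau)$, $B(\sigma)$ and $\sigma\cdot\tau$ are the total weights of the trees with $n\ge1$ and a marked $A$-vertex, a marked $B$-vertex and a marked edge, respectively.
    In $U$ every tree is thus counted $p+q-n=1$ times.
\end{proof}

Let $R_\kappa(p,q)$ be the least number of terms in a decomposition $U_{p,q}=\sum_lF_l(A)G_l(B)$.
Counting trees overestimates this number, because $M$ has far smaller rank than it has nonzero entries.
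To find the exact value we determine the image of $M$ as a representation of the symmetric group $S_n$.

\begin{lemma}\label{lem:rank}
    For every $\kappa\ge1$,
    \begin{equation}\label{eq:R}
        \sum_{p,q\ge1}R_\kappa(p,q)X^pY^q=\sum_{i,j\ge1}\Nar(i,j)\binom{\kappa}{i+j-1}\frac{X^iY^j}{\bigl((1-X)(1-Y)\bigr)^{i+j-1}}.
    \end{equation}
\end{lemma}
\begin{proof}
    \emph{Step 1: the image of $M$.}
    Let $V=\{v\in\R^n:\sum_iv_i=0\}$.
    For $0\le m\le n-1$ let $Z_m\subseteq\Lambda^mV\otimes\Lambda^mV$ be the span of all $\omega\otimes\omega$ with $\omega=w_1\wedge\cdots\wedge w_m$ and $w_i\in V$.
    This is the span of the orbit of a highest weight vector, so it is the irreducible $\mathrm{GL}(V)$-module of highest weight $(2,\ldots,2,0,\ldots,0)$ with $m$ entries $2$.
    By the dual Jacobi--Trudi identity~\cite[Lectures~6 and~15, Appendix~A]{FH91} its character is
    \begin{equation}\label{eq:character}
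        \chi_m^2-\chi_{m+1}\chi_{m-1},
    \end{equation}
    where $\chi_m$ is the character of $\Lambda^mV$ and $\chi_{-1}=0$.

    For an edge $e=\{i<j\}$ of the complete graph on $[n]$ let $v_e=e_i-e_j$.
    For a set $E$ of $m$ edges let $v_E$ be the wedge product of the $v_e$, $e\in E$, in any order.
    It vanishes if $E$ contains a cycle.
    Otherwise the components of $E$ form a partition $\pi\in\Pi_{n-m}$, and the $v_e$ are a basis of the lattice of integer vectors that sum to zero on each block of $\pi$.
    So $v_E$ is determined by $\pi$ up to sign, and $\Omega_\pi=v_E\otimes v_E\in Z_m$ is well defined.

    The $\Omega_\pi$ span $Z_m$.
    To see this, let $w_1,\ldots,w_m\in V$.
    The matrix $\sum_iw_iw_i^\intercal$ is symmetric with zero row sums, so it equals $\sum_e\lambda_ev_ev_e^\intercal$ for suitable $\lambda_e\in\R$.
    Taking $m$-th exterior powers and using the Cauchy--Binet formula gives
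    \[
        \omega\otimes\omega=\sum_{|E|=m}\Bigl(\prod_{e\in E}\lambda_e\Bigr)v_E\otimes v_E .
    \]

    From now on let $m=n-p=q-1$.
    Choose forests $E$ and $E'$ with components $\pi\in\Pi_p$ and $\pi'\in\Pi_q$.
    Then $|E|+|E'|=n-1$.
    The bipartite graph of $(\pi,\pi')$ has $n$ edges and $n+1$ vertices.
    It is therefore a tree exactly when it is connected, that is, when $E\cup E'$ is a spanning tree of $[n]$.
    In this case $v_E\wedge v_{E'}$ is, up to sign, a fixed nonzero element of $\Lambda^{n-1}V$, and otherwise it is zero.
    With the Hodge star $*$ of the Euclidean space $V$ and a constant $c_n>0$ we get
    \[
        M(\pi,\pi')=c_n\langle v_E,*v_{E'}\rangle^2=c_n\bigl\langle\Omega_\pi,(*\otimes*)\Omega_{\pi'}\bigr\rangle .
    \]
    The star maps decomposable vectors bijectively to decomposable vectors, so $*\otimes*$ maps $Z_{p-1}$ onto $Z_m$.
    Thus $M=c_nL^\intercal L'$, where the maps $L:\R^{\Pi_p}\to Z_m$, $\pi\mapsto\Omega_\pi$, and $L':\R^{\Pi_q}\to Z_m$, $\pi'\mapsto(*\otimes*)\Omega_{\pi'}$, are surjective.
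    The adjoint $L^\intercal$ is injective and $S_n$-equivariant.
    Hence the image of $M$ is isomorphic to $Z_m$ as an $S_n$-module.

    \emph{Step 2: passing to invariants.}
    Two monomials $A_{\pi,c}$ coincide exactly when the pairs $(\pi,c)$ lie in the same $S_n$-orbit, and likewise for $B$.
    By~\eqref{eq:trees}, the coefficient matrix of $n!\,U_{p,q}$ is obtained by evaluating the bilinear form $M\otimes\operatorname{Id}$ on the indicator vectors of the orbits.
    Here $\operatorname{Id}$ acts on $(\R^\kappa)^{\otimes n}$.
    The indicator vectors are bases of the two spaces of invariants, and $M\otimes\operatorname{Id}$ is equivariant.
    So $R_\kappa(p,q)$ is the dimension of the space of invariants in its image $Z_m\otimes(\R^\kappa)^{\otimes n}$.
    If $\cyc(\gamma)$ denotes the number of cycles of $\gamma$, then~\eqref{eq:character} gives
    \begin{equation}\label{eq:average}
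        R_\kappa(p,q)=\frac1{n!}\sum_{\gamma\in S_n}\kappa^{\cyc(\gamma)}\bigl(\chi_{q-1}(\gamma)^2-\chi_{q}(\gamma)\chi_{q-2}(\gamma)\bigr).
    \end{equation}

    \emph{Step 3: summation.}
    Since $\R^n$ is the sum of $V$ and the trivial module, we have
    $(1+P)\sum_l\chi_l(\gamma)P^l=\prod_\ell(1-(-P)^\ell)$,
    where $\ell$ runs through the cycle lengths of $\gamma$.
    The exponential formula for permutations~\cite[Chapter~5]{Sta99} yields
    \[
        \sum_{n\ge0}\frac{T^n}{n!}\sum_{\gamma\in S_n}\prod_\ell\kappa\,(1-(-P)^\ell)(1-(-Q)^\ell)
        =\left(\frac{(1+PT)(1+QT)}{(1-T)(1-PQT)}\right)^{\kappa}
        =\left(1+\frac{T(1+P)(1+Q)}{(1-T)(1-PQT)}\right)^{\kappa}.
    \]
    We subtract $1$ and divide by $(1+P)(1+Q)$ to obtain
    \[
        \sum_{n\ge1}\frac{T^n}{n!}\sum_{\gamma\in S_n}\kappa^{\cyc(\gamma)}\sum_{l,l'}\chi_l(\gamma)\chi_{l'}(\gamma)P^lQ^{l'}
        =\sum_{r\ge1}\binom\kappa r\frac{T^r(1+P)^{r-1}(1+Q)^{r-1}}{(1-T)^r(1-PQT)^r}.
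    \]
    By~\eqref{eq:average}, $R_\kappa(p,q)$ is the coefficient of $T^nP^{q-1}Q^{q-1}$ minus that of $T^nP^qQ^{q-2}$.
    In the $r$-th summand take the term $(PQT)^{q-j}$ of $(1-PQT)^{-r}$ and put $i=r+1-j$.
    Then the term $T^{p-i}$ has to be taken from $(1-T)^{-r}$, and the numerator contributes
    \[
        \binom{r-1}{j-1}^2-\binom{r-1}{j}\binom{r-1}{j-2}.
    \]
    This equals $\frac{r}{ij}\binom{r-1}{j-1}^2=\Nar(i,j)$ for $1\le j\le r$ and is zero otherwise.
    Summing over $r$ and $j$ gives the coefficient of $X^pY^q$ on the right of~\eqref{eq:R}.
\end{proof}

\begin{example}
    For $\kappa=1$ the series begins with $U=A_1B_1+\frac12A_1^2B_2+\frac12A_2B_1^2+A_1A_2B_1B_2+\cdots$, and~\eqref{eq:R} says that every $U_{p,q}$ is a single product.
\end{example}

\subsection{Sharp Block Sizes}

We can now prove the main result.
The deleted rows and columns will play the role of the parameters in Lemma~\ref{lem:normal}.

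\begin{theorem}\label{thm:main}
    Let $s,t,\kappa\ge0$ be integers and let $N_{s,t,\kappa}$ be given by~\eqref{eq:N}.
    \begin{enumerate}
        \item If $f$ is smooth near $0\in\R^d$ and has coupling type $(s,t,\kappa)$ at the cut $k$, then
        \begin{equation}\label{eq:main}
            \rho_{k,a}(f_{a+b})\le N_{s,t,\kappa}(a,b)\qquad\text{for all }a,b\ge1 .
        \end{equation}
        \item For every $g\ge2$ there are $d$, $k$ and an analytic function $f$ of type $(s,t,\kappa)$ at the cut $k$ for which~\eqref{eq:main} is an equality whenever $a+b\le g$.
        If $s=t=0$, then $f$ can be chosen $\kappa$-quasiseparable.
    \end{enumerate}
\end{theorem}
\begin{proof}
    For $\kappa=0$ we set $U=0$ and $R_0=0$.
    Multiplying~\eqref{eq:R} by $(1-X)^{-s-1}(1-Y)^{-t-1}$ and comparing the coefficients of $X^aY^b$ shows that
    \begin{equation}\label{eq:NR}
        N_{s,t,\kappa}(a,b)=\binom{s+a-1}{a}+\binom{t+b-1}{b}+\sum_{p=1}^a\sum_{q=1}^bR_\kappa(p,q)\binom{s+a-p}{s}\binom{t+b-q}{t}.
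    \end{equation}
    Fix minimal decompositions $U_{p,q}=\sum_{l=1}^{R_\kappa(p,q)}F_{p,q,l}(A)\,G_{p,q,l}(B)$.
    Give $A_\alpha$ the weight $|\alpha|$.
    By~\eqref{eq:trees} the polynomial $F_{p,q,l}$ is homogeneous of degree $p$ and of weight $p+q-1$.
    These two numbers determine $(p,q)$, so the whole family $(F_{p,q,l})_{p,q,l}$ is linearly independent.
    The same holds for $(G_{p,q,l})_{p,q,l}$.

    \emph{Upper bound.}
    By~\eqref{eq:rho} we have to bound $\rank_k(f_{a,b})$.
    Write $x=(\xi,\bar x)$ and $y=(\eta,\bar y)$, where $\xi$ and $\eta$ belong to the deleted rows and columns.
    The points near which $f_{\bar x\bar y}$ has constant rank are dense near the origin, since the rank is locally constant wherever it is maximal over an open set.
    Taylor coefficients depend continuously on the expansion point, and an upper bound on the rank of a matrix is preserved in the limit.
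    So we may assume that $f_{\bar x\bar y}$ has constant rank near the origin.
    As~\eqref{eq:N} is nondecreasing in $s$, $t$ and $\kappa$, we may also assume that this rank is $\kappa$ and that $\xi$ and $\eta$ have exactly $s$ and $t$ entries.

    Replace $f$ by its Taylor series and define $h$ by
    \begin{equation}\label{eq:split}
        f=f|_{\bar x=0}+\bigl(f|_{\bar y=0}-f|_{\bar x=0,\,\bar y=0}\bigr)+h .
    \end{equation}
    The first term depends on $x$ only through $\xi$, so its part of bidegree $(a,b)$ has rank at most $\binom{s+a-1}{a}$.
    In the same way the second term contributes at most $\binom{t+b-1}{b}$.
    The series $h$ vanishes for $\bar x=0$ and for $\bar y=0$, and $h_{\bar x\bar y}=f_{\bar x\bar y}$.
    If $\kappa=0$, then $h=0$.
    Otherwise Lemma~\ref{lem:normal} with $\theta=(\xi,\eta)$ gives
    \begin{equation}\label{eq:h}
        h=\sum_{p,q,l}F_{p,q,l}(A)\,G_{p,q,l}(B),
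    \end{equation}
    where $A_\alpha(\bar x,\xi,\eta)$ vanishes for $\bar x=0$ and $B_\beta(\bar y,\xi,\eta)$ vanishes for $\bar y=0$.
    For one summand expand $F_{p,q,l}(A)=\sum_\nu\eta^\nu F^{(\nu)}(x)$ and $G_{p,q,l}(B)=\sum_\mu\xi^\mu G^{(\mu)}(y)$.
    All monomials of $F^{(\nu)}$ have degree at least $p$, and those of $G^{(\mu)}$ have degree at least $q$.
    Let $[\,\cdot\,]_a$ denote the part of degree $a$.
    Then the part of bidegree $(a,b)$ of this summand is
    \begin{equation}\label{eq:terms}
        \sum_{|\mu|\le a-p}\ \sum_{|\nu|\le b-q}\bigl[\xi^\mu F^{(\nu)}(x)\bigr]_a\,\bigl[\eta^\nu G^{(\mu)}(y)\bigr]_b .
    \end{equation}
    This sum is empty unless $p\le a$ and $q\le b$, and then it has $\binom{s+a-p}{s}\binom{t+b-q}{t}$ terms.
    Together with~\eqref{eq:NR} this proves~\eqref{eq:main}.

    \emph{Sharpness.}
    Let the left variables be $\xi_1,\ldots,\xi_s$ and $x_{\alpha,\nu,m}$, and let the right variables be $\eta_1,\ldots,\eta_t$ and $y_{\beta,\mu,m}$.
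    Here $m\in[g]$, and $\alpha,\beta\in\mathbb{N}_0^\kappa$, $\mu\in\mathbb{N}_0^s$ and $\nu\in\mathbb{N}_0^t$ run through all multi-indices of order at most $g$, including zero.
    Put
    \[
        A_\alpha=\sum_{\nu,m}\eta^\nu(x_{\alpha,\nu,m})^m,\qquad
        B_\beta=\sum_{\mu,m}\xi^\mu(y_{\beta,\mu,m})^m,\qquad
        f=A_0+B_0+U(A,B),
    \]
    with $A_\alpha=B_\alpha=0$ for $|\alpha|>g$.
    The bracket in~\eqref{eq:U} is now a polynomial, so $f$ is analytic near the origin.
    If $(\sigma,\tau)$ is the critical point, then~\eqref{eq:envelope} gives
    \begin{equation}\label{eq:gradient}
        \frac{\partial f}{\partial x_{\alpha,\nu,m}}=m\,(x_{\alpha,\nu,m})^{m-1}\,\eta^\nu\,\frac{\tau^\alpha}{\alpha!}.
    \end{equation}
    These derivatives depend on the $y_{\beta,\mu,m}$ only through the $\kappa$ functions $\tau_i$.
    So $f$ has type $(s,t,\kappa)$ at the cut $k$ between the two groups.
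    If $s=t=0$, then~\eqref{eq:gradient} depends on every variable other than $x_{\alpha,\nu,m}$ only through $\tau$.
    Hence $\rank H_{k'}f\le\kappa$ for all $k'\le k$.
    The same argument with $\sigma$ covers $k'\ge k$.

    Let $a+b\le g$.
    Then $f_{a,b}$ is the sum of
    \[
        \sum_{|\mu|=a}\xi^\mu\,(y_{0,\mu,b})^b,\qquad \sum_{|\nu|=b}(x_{0,\nu,a})^a\,\eta^\nu
    \]
    and the expressions~\eqref{eq:terms} for all $p\le a$, $q\le b$ and $l$.
    The latter involve only $A_\alpha$ and $B_\beta$ with $|\alpha|,|\beta|\le p+q-1<g$.
    By~\eqref{eq:NR} there are $N_{s,t,\kappa}(a,b)$ products in total.
    We show that their left factors are linearly independent.

    The left factors are polynomials in $\xi$ and the algebraically independent powers $(x_{\alpha,\nu,m})^m$.
    Apply the algebra homomorphism that fixes $\xi$ and sends $(x_{\alpha,\nu,m})^m$ to $\zeta^\nu\hat A_\alpha$, with new indeterminates $\zeta_1,\ldots,\zeta_t$ and $\hat A_\alpha$.
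    The factors of the first two kinds become $\xi^\mu$ and $\zeta^\nu\hat A_0$.
    Since $F_{p,q,l}$ is homogeneous of degree $p$, the factor $[\xi^\mu F^{(\nu)}]_a$ becomes
    \[
        c\,\xi^\mu\zeta^\nu F_{p,q,l}(\hat A).
    \]
    Here $c$ is the number of ways to write $\nu$ as an ordered sum of $p$ multi-indices and $a-|\mu|$ as an ordered sum of $p$ positive integers.
    It is positive because $a-|\mu|\ge p$.
    The $F_{p,q,l}(\hat A)$ are linearly independent, have no constant term and do not contain $\hat A_0$.
    So the images, and with them the left factors, are linearly independent.
    By symmetry the same is true of the right factors, and therefore $\rank_k(f_{a,b})=N_{s,t,\kappa}(a,b)$.
\end{proof}

Both bounds of Theorem~\ref{thm:known} are instances of the case $\kappa=0$.
Together they give the exact block sizes of a generic local polynomial, including those near the ends of the train, which were not worked out in~\cite{GST21}.

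\begin{corollary}\label{cor:local}
    Let $u\in W_g^d$ have variable locality $K$ and let $a+b=g$ with $a,b\ge1$. Then
    \begin{equation}\label{eq:exactlocal}
        \rho_{k,a}(u)\le\min\Bigl\{N_{k,0,0}(a,b),\ N_{0,d-k,0}(a,b),\ \min_{s+t=K}N_{s,t,0}(a,b)\Bigr\}.
    \end{equation}
    The first two entries are those in~\eqref{eq:general}, and the third equals the right-hand side of~\eqref{eq:local}.
    For generic $u$ of locality $K$, equality holds for all $k$ and $a$.
\end{corollary}
\begin{proof}
    The inequality follows from Example~\ref{ex:local} and Theorem~\ref{thm:main}.
    In~\eqref{eq:local} the first binomial coefficient is nonincreasing in $\ell$ and the second is nondecreasing.
    The sum therefore equals
    \[
        \min_{0\le t\le K}\left[\sum_{\ell=t+1}^K\binom{K-\ell+a-1}{K-\ell}+\sum_{\ell=1}^t\binom{\ell+b-2}{\ell-1}\right]
        =\min_{s+t=K}\left[\binom{s+a-1}{a}+\binom{t+b-1}{b}\right].
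    \]
    Say that a monomial in $x$ has depth $i$ if its first variable is $z_{k+1-i}$, and that a monomial in $y$ has depth $j$ if its last variable is $z_{k+j}$.
    An entry of the coefficient matrix of $u_{a,b}$ is a free coefficient if $i+j-1\le K$ and is zero otherwise.
    By the Frobenius--K\H{o}nig theorem the generic rank is the least number of rows and columns that cover the free entries.
    A cover that contains all rows or all columns is at least as large as the first or second entry in~\eqref{eq:exactlocal}.
    For any other cover let $s+1$ and $t+1$ be the least depths of a row and of a column outside it.
    Their common entry is not free, so $s+t\ge K$.
    The cover contains all rows of depth at most $s$ and all columns of depth at most $t$, and there are $N_{s,t,0}(a,b)$ of these.
    Thus equality holds on a nonempty Zariski open set for each of the finitely many pairs $(k,a)$, and hence on their intersection.
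\end{proof}

The case $s=t=0$ characterizes the polynomials with small blocks.
With the Catalan numbers $C_r=\frac1{r+1}\binom{2r}{r}=\sum_{i+j=r+1}\Nar(i,j)$ we have
\begin{equation}\label{eq:Gamma}
    \Gamma_\kappa(g):=\sum_{a=1}^{g-1}N_{0,0,\kappa}(a,g-a)=\sum_{r=1}^{\kappa}C_r\binom{\kappa}{r}\binom{g+r}{2r+1}.
\end{equation}
To see this, put $Y=X$ in~\eqref{eq:R}, divide by $(1-X)^2$ and take the coefficient of $X^g$.

\begin{corollary}\label{cor:iff}
    Let $u\in W_g^d$ with $g\ge2$ and let $\kappa=\max_z\rank H_ku(z)$. Then
    \[
        \kappa\le\sum_{a=1}^{g-1}\rho_{k,a}(u)\le\Gamma_\kappa(g).
    \]
    Hence a family of homogeneous polynomials of degree $g$, in any numbers of variables, has uniformly bounded block sizes if and only if all its members are $\kappa'$-quasiseparable for a common $\kappa'$.
\end{corollary}
\begin{proof}
    The upper bound is Theorem~\ref{thm:main}.
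    The lower bound is Abelson's argument~\cite{Abe80}.
    If $u=\sum_lv_l(x)w_l(y)$, then $H_ku=\sum_l\nabla v_l\,\nabla w_l^\intercal$, and the terms with a constant factor drop out.
\end{proof}

For fixed $g=a+b$ the number $N_{0,0,\kappa}(a,b)$ is a polynomial in $\kappa$ with leading term $\Nar(a,b)\,\kappa^{g-1}/(g-1)!$, whereas~\eqref{eq:local} grows like $K^{\min\{a,b\}}$.
The larger exponent is needed even if the function itself is a homogeneous polynomial.

\begin{proposition}\label{prop:homogeneous}
    Let $a,b,m\ge1$ and $g=a+b$.
    There is a homogeneous polynomial $u$ of degree $g$ that is $(g-1)m$-quasiseparable and has $\rho_{k,a}(u)=m^{g-1}$ at some cut $k$.
\end{proposition}
\begin{proof}
    Take a spanning tree of the complete bipartite graph with $a$ left and $b$ right vertices.
    Let $E$ be its set of $g-1$ edges and let $E_v$ be the set of edges at the vertex $v$.
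    Introduce a variable $z_{v,c}$ for each $v$ and each $c\in[m]^{E_v}$, list those of the left vertices first, and put
    \[
        u=\sum_{c\in[m]^E}\ \prod_v z_{v,\,c|_{E_v}} .
    \]
    Every edge has a left and a right end.
    So the left part of a monomial determines $c$, and so does the right part.
    This gives rank $m^{g-1}$ at the cut between the two groups.

    Deleting a left vertex $v$ leaves one branch for each $e\in E_v$.
    Hence $\partial u/\partial z_{v,c}=\prod_{e\in E_v}\tau_{e,c_e}$, where $\tau_{e,i}$ is the analogous sum over the labellings of that branch, with the label of $e$ fixed to $i$.
    All derivatives with respect to left variables are thus functions of the $(g-1)m$ polynomials $\tau_{e,i}$.
    So the rows of the full Hessian that belong to left variables have rank at most $(g-1)m$.
    By symmetry the same holds for the columns that belong to right variables.
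    Every $H_{k'}u$ is a submatrix of one of these two matrices.
\end{proof}

\begin{remark}\label{rmk:gap}
    The value in Theorem~\ref{thm:main} is exact for Taylor components of smooth or analytic functions.
    In the smaller class of $\kappa$-quasiseparable homogeneous polynomials of degree $g$, the largest value of $\rho_{k,a}$ lies between $\lfloor\kappa/(g-1)\rfloor^{g-1}$ and $N_{0,0,\kappa}(a,g-a)$.
    For this class we have determined the order $\kappa^{g-1}$ but not the best constant.
\end{remark}

\section{Method Description}\label{sec:method}

The algorithms in~\cite{GST21} optimize over sums of homogeneous polynomials whose block sizes have to be prescribed.
Theorem~\ref{thm:main} provides a choice that loses nothing on the Taylor polynomial of the sought function $f$.
At each cut $k$ one determines a coupling type $(s,t,\kappa)$ of $f$ and allows the size $N_{s,t,\kappa}(a,b)$ for the block of bidegree $(a,b)$.
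If several types are available, one takes the smallest value for each block.
If $f$ is analytic on a connected domain, then every submatrix of its Hessian has maximal rank outside a null set.
In exact arithmetic a single Hessian at a point drawn from a density therefore reveals all coupling types almost surely.

One may also store the whole Taylor polynomial in one dense tensor train.
In the worst case this requires no higher rank than its top component does.

\begin{theorem}\label{thm:taylor}
    Let $f$ be smooth and $\kappa$-quasiseparable and let $g\ge2$. Then
    \[
        \rank_k(f_{\le g})\le2+\sum_{r=1}^{\kappa}C_r\binom{\kappa}{r}\binom{g+r}{2r+1}\qquad\text{for all }k\in[d-1].
    \]
    For every $\kappa$ and $g$, equality holds at some cut for some analytic $\kappa$-quasiseparable function.
\end{theorem}
\begin{proof}
    As in the proof of Theorem~\ref{thm:main} we may assume that $H_kf$ has constant rank $\kappa$.
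    We use~\eqref{eq:split} and~\eqref{eq:h} with $s=t=0$.
    The first two terms of~\eqref{eq:split} contribute at most one product each.
    A summand $F(x)G(y)$ of~\eqref{eq:h}, truncated at degree $g$, equals $\sum_{a=p}^{g-q}[F]_a\,G_{\le g-a}$.
    The number of these products is
    \[
        \sum_{a=1}^{g-1}\ \sum_{p\le a,\ q\le g-a}R_\kappa(p,q)=\Gamma_\kappa(g),
    \]
    and~\eqref{eq:Gamma} gives the bound.
    The extremal function in Theorem~\ref{thm:main} has $f(x,0)=A_0$ and $f(0,y)=B_0$.
    So $f_{g,0}$ and $f_{0,g}$ are nonzero, and $\rank_k(f_g)=2+\Gamma_\kappa(g)$.
    Since $f_g(z)=\lim_{\lambda\to\infty}\lambda^{-g}f_{\le g}(\lambda z)$, we have $\rank_k(f_{\le g})\ge\rank_k(f_g)$.
\end{proof}

For $g=2$ this is the familiar rank $\kappa+2$ of a quadratic form, cf.~\cite{KRS13,DKK21}, and for $g=3$ it is $(\kappa+1)(\kappa+2)$.
For fixed $\kappa\ge1$ it grows like $g^{2\kappa+1}$, which leads to an approximation result.

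\begin{corollary}
    Let $f$ be $\kappa$-quasiseparable.
    Assume that it extends holomorphically to a neighborhood of the polydisc $\{z\in\mathbb{C}^d:\|z\|_\infty\le\varrho\}$ with $\varrho>1$, and that $|f|\le1$ on this polydisc.
    Then for $0<\varepsilon\le\frac12$ there is a polynomial $u$ with $|f-u|\le\varepsilon$ on $[-1,1]^d$ whose TT ranks are at most $C\log^{2\kappa+1}(1/\varepsilon)$.
    The constant $C$ depends only on $\kappa$ and $\varrho$.
\end{corollary}
\begin{proof}
    Cauchy's estimate for $\lambda\mapsto f(\lambda z)$ gives $|f_n(z)|\le\varrho^{-n}$ on $[-1,1]^d$.
    Hence $|f-f_{\le g}|\le\varrho^{-g}/(\varrho-1)$.
    Choose the least $g\ge2$ for which this is at most $\varepsilon$ and apply Theorem~\ref{thm:taylor}.
\end{proof}

\begin{remark}
    TT ranks do not change with the univariate basis, so the last two results also hold for Legendre coefficients.
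    Block sizes do depend on the basis.
    For another dictionary, Theorem~\ref{thm:main} is to be applied to the polynomial that has the same coefficient tensor with respect to monomials.
\end{remark}

\section{Examples}\label{sec:examples}

We close with two classes of functions that are built from local ones but are not local themselves.
All numbers in this section are values of the formulas above and do not come from experiments.

\subsection{Gibbs densities}

Let $w$ be smooth with a $K$-banded Hessian and let $f=\varphi(w)$ for a smooth function $\varphi$, for instance $f=\exp(-w)$.
Then
\[
    \nabla^2f=\varphi'(w)\nabla^2w+\varphi''(w)\nabla w\nabla w^\intercal .
\]
As in Example~\ref{ex:local}, $f$ has type $(s,t,1)$ at every cut whenever $s+t=K$.
For every $d$ and every $\varphi$ we obtain
\[
    \rho_{k,a}(f_{a+b})\le\min_{s+t=K}\left[\binom{s+a-1}{a}+\binom{t+b-1}{b}+\binom{s+a}{a-1}\binom{t+b}{b-1}\right].
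\]

\subsection{Minimal energies}

Let $\mathcal{E}:\R^d\to\R$ be smooth and uniformly convex with a $\kappa$-banded Hessian.
A typical quantity of interest is the minimal energy under a load $z$,
\[
    f(z)=\min_{v\in\R^d}\bigl[\mathcal{E}(v)-z\cdot v\bigr].
\]
Its Hessian is $-(\nabla^2\mathcal{E})^{-1}$, evaluated at the minimizer.
If $\nabla^2\mathcal{E}=\left(\begin{smallmatrix}P&Q\\Q^\intercal&S\end{smallmatrix}\right)$ at the cut $k$, then $H_kf=P^{-1}Q(S-Q^\intercal P^{-1}Q)^{-1}$ has the same rank as $Q$.
So $f$ is $\kappa$-quasiseparable.

For $\kappa=1$ this covers discretized nonlinear two-point boundary value problems with the energy
\[
    \mathcal{E}(v)=\sum_{i=0}^d\phi_i(v_{i+1}-v_i)+\sum_{i=1}^d\psi_i(v_i),\qquad v_0=v_{d+1}=0,\quad\phi_i''\ge c>0,\quad\psi_i''\ge0 .
\]
Here $\nabla^2\mathcal{E}$ is an irreducible nonsingular M-matrix, so all entries of its inverse are positive.
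Any two variables of $f$ interact, and Theorem~\ref{thm:known} gives no bound that is independent of $d$.
Theorems~\ref{thm:main} and~\ref{thm:taylor} give
\[
    \rho_{k,a}(f_{a+b})\le ab\qquad\text{and}\qquad\rank_k(f_{\le g})\le2+\binom{g+1}{3}.
\]
Table~\ref{tbl:sizes} compares the old and the new bound for small $\kappa$.

\begin{table}[!ht]
    \centering
    \renewcommand{\arraystretch}{1.25}
    \begin{tabular}{|l|r|r|r|r|r|}
        \hline
        $(a,b)$ & $(1,1)$ & $(2,1)$ & $(2,2)$ & $(3,2)$ & $(3,3)$\\
        \hline
        bound~\eqref{eq:general} for $d=100$, $k=50$ & $50$ & $50$ & $1275$ & $1275$ & $22100$\\
        \hline
        $N_{0,0,1}(a,b)$ & $1$ & $2$ & $4$ & $6$ & $9$\\
        $N_{0,0,2}(a,b)$ & $2$ & $5$ & $14$ & $27$ & $54$\\
        $N_{0,0,3}(a,b)$ & $3$ & $9$ & $33$ & $79$ & $203$\\
        \hline
    \end{tabular}
    \caption{Block size bounds without locality. The last three rows hold for every $d$.}
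    \label{tbl:sizes}
\end{table}

\section{Conclusion}

For homogeneous polynomials of fixed degree, the block sizes stay bounded as the dimension grows exactly when the off-diagonal ranks of the Hessian do.
Variable locality is one way to ensure this.
Theorem~\ref{thm:main} gives the optimal block sizes for Taylor components under a condition that includes banded Hessians, quasiseparable Hessians and their sums.
Two questions remain open.
One is the best constant in the polynomial case of Remark~\ref{rmk:gap}.
The other is a stable version for Hessian blocks that are only close to low rank, since our proof uses the exact vanishing of a Schur complement.

\end{document}
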